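# Classification of Analytic Local Objectives in Directed Acyclic Networks of Binary Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic interaction (multi-information) of a directed acyclic network is a sum of terms, each involving one neuron and its parents. We ask which other global objectives have this property. An objective is defined on all finite subsets of an infinite pool of neurons, and its local terms may not depend on the rest of the network. We give the complete answer for binary neurons and objectives that are real analytic on the strictly positive distributions. Up to single-neuron terms, the local objectives are exactly the functions $\sum_\omega q[p](\omega)\ln p(\omega)$, where the signed measure $q[p]$ depends analytically on $p$ and commutes with marginalization. The representation is unique. Up to a factor and single-neuron terms, stochastic interaction is the only member of this infinite-dimensional class with sublogarithmic growth at the boundary, and the only one whose local terms are monotone in the parent set. For arbitrary finite state sets, and without analyticity, it is in the same sense the only local objective that is continuous up to the boundary.

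*Key words and phrases.* Stochastic interaction, local learning, conditional independence, cross-entropy, characterization of entropy.

## 1 Introduction

A first principle for learning in neural systems should meet two demands. Its objective should be defined without reference to the wiring, and each neuron should be able to evaluate its share from the joint activity of itself and its parents. Ay (2002) proposed the *invariant maximization of interaction* (IMI) as such a principle. In a directed acyclic network, the global stochastic interaction is the sum of the mutual informations between the neurons and their parents (see also Friedman, Mosenzon, Slonim, & Tishby, 2001). Ay deduced that its natural gradient splits into local parts in two-layer networks, and contrasted this with the Infomax principle of Linsker (1988). The force of this argument depends on a converse question: *which global objectives are local in every directed acyclic network?*

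Two lines of earlier work come close. The first concerns axioms for information measures. These prescribe how conditional terms are averaged (Faddeev, 1956; Baez, Fritz, & Leinster, 2011; Baudot & Bennequin, 2015), or they impose symmetry and subadditivity (Aczél, Forte, & Ng, 1974). Fullwood (2021) characterized mutual information using an identity on certain Markov triples, together with symmetry and an averaging rule. Locality prescribes no form for the conditional terms, no symmetry, and no inequality.

The second line describes conditional independence by the modularity of a set function. Studený and Vejnarová (1998) developed this for the multi-information, and Steudel, Janzing, and Schölkopf (2010) extended the causal Markov condition to general submodular information measures. There the function is given and its independence relation is studied. We keep ordinary conditional independence and determine the functions. To our knowledge, this classification has not been carried out before.

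Section 2 defines locality. Section 3.1 classifies the analytic local objectives on binary neurons, and Section 3.2 gives three conditions that single out stochastic interaction. Section 4 returns to the IMI hypothesis and lists open problems. All proofs are in the Appendix.

## 2 Preliminaries: Objectives on Directed Acyclic Graphs

**(i) Random fields:** We fix a countably infinite pool $\mathbb V$ of neurons. Each $v\in\mathbb V$ has a finite state set $\Omega_v$ with at least two elements. The letters $V,W,A,B,C$ denote finite subsets of $\mathbb V$. We write unions by juxtaposition and omit the braces of singletons.

Let $\bar{\mathcal P}(\Omega_V)$ be the set of distributions on $\Omega_V=\prod_{v\in V}\Omega_v$, and $\mathcal P(\Omega_V)$ the subset of strictly positive ones. The marginal of $p$ on $A$ is $p_A$, and its entropy is $H_p(A)$. The *stochastic interaction* is
$$I^V_p=\sum_{v\in V}H_p(v)-H_p(V).$$

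**(ii) Locality:** Let $N$ be a directed acyclic graph on $V$ with parent sets $\mathrm{pa}(v)$. A distribution is *$N$-adapted* if it is a product of kernels $K_v(\omega_v\,|\,\omega_{\mathrm{pa}(v)})$, $v\in V$. An arbitrary input distribution is accommodated by joining the input neurons in a complete acyclic graph. Ay's identity (2002, Proposition 3.6) then reads
$$I^V_p=\sum_{v\in V}I_p\big(v;\mathrm{pa}(v)\big).\tag{1}$$

An *objective* is a family $F$ of functions $F^V:\mathcal P(\Omega_V)\to\mathbb R$, one for each finite $V\subset\mathbb V$, with $F^\emptyset=0$. We write $F^A_p=F^A(p_A)$ and call $F$ *analytic* if every $F^V$ is real analytic. We call $F$ *local* if there are *potentials* $\Phi_p(v;A)$, depending only on $v$, $A$ and $p_{Av}$, such that
$$F^V_p=\sum_{v\in V}\Phi_p\big(v;\mathrm{pa}(v)\big)\tag{2}$$
for all $V$, all $N$, and all strictly positive $N$-adapted $p$. Different neurons may be treated differently.

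PROPOSITION 2.1. *An objective is local if and only if, for all disjoint $A,B,C$,*
$$F_p^{ABC}+F_p^{B}=F_p^{AB}+F_p^{BC}\tag{3}$$
*whenever $A$ and $C$ are conditionally independent given $B$ under $p$. In that case $\Phi_p(v;A)=F_p^{Av}-F_p^A$.*

**(iii) Binary neurons:** If $\Omega_v=\{\pm1\}$ for all $v$, put $\chi_A(\omega)=\prod_{v\in A}\omega_v$ and expand
$$\ln\big(2^{|V|}p\big)=\sum_{A\subseteq V}\theta_A(p)\,\chi_A.\tag{4}$$
The couplings $\theta_A$, $A\neq\emptyset$, are global analytic coordinates on $\mathcal P(\Omega_V)$ and range freely over $\mathbb R$. In general $\theta_A(p)\neq\theta_A(p_A)$.

A *reference rule* $q$ assigns to every $V$ and every $p\in\mathcal P(\Omega_V)$ a signed measure $q[p]$ on $\Omega_V$, such that $q[p]_A=q[p_A]$ for all $A\subseteq V$. Equivalently,
$$q[p]=2^{-|V|}\sum_{A\subseteq V}Q_A(p_A)\,\chi_A\tag{5}$$
with arbitrary functions $Q_A$ on $\mathcal P(\Omega_A)$. The constant $Q_\emptyset$ is the total mass. The rule is *analytic* if all $Q_A$ are.

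## 3 Global Objectives with Local Potentials

### 3.1 The Classification

THEOREM 3.1. *Let all neurons be binary. An analytic objective $F$ is local if and only if there are analytic functions $\phi_v$ and an analytic reference rule $q$ such that, for all $V$ and $p$,*
$$F^V_p=\sum_{v\in V}\phi_v(p_v)+\sum_{\omega\in\Omega_V}q[p](\omega)\,\ln p(\omega).\tag{6}$$
*The functions $\phi_v$ and the rule $q$ are uniquely determined by $F$.*

After shifting each $\phi_v$ by a constant, (6) becomes
$$F^V_p=\sum_{v\in V}\phi_v(p_v)+\sum_{A\subseteq V}Q_A(p_A)\,\theta_A(p).\tag{7}$$
The potentials belonging to (6) are
$$\Phi_p(v;A)=\phi_v(p_v)+\sum_{\omega\in\Omega_{Av}}q[p_{Av}](\omega)\,\ln p(\omega_v\,|\,\omega_A).$$
Thus, apart from a function of its firing rate, each neuron evaluates the log-likelihood of its own kernel against a reference measure. The logarithm is forced by locality.

EXAMPLE 3.2.

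(a) The rule $q[p]=p$, with $\phi_v=H(v)$, gives the stochastic interaction.

(b) The rule $q[p]=-\bigotimes_v p_v$, with $\phi_v=-H(v)$, gives the reverse Kullback-Leibler divergence $D(\bigotimes_vp_v\,\|\,p)$. For two neurons this is the lautum information of Palomar and Verdú (2008).

(c) For each pair $uv$, choose any analytic function $G_{uv}$ on $\mathcal P(\Omega_{uv})$ that vanishes at independence, such as the squared covariance. Independence is the hyperplane $\theta_{uv}=0$, so $Q_{uv}=G_{uv}/\theta_{uv}$ is analytic on $\mathcal P(\Omega_{uv})$. The objective $\sum_{uv\subseteq V}Q_{uv}(p_{uv})\theta_{uv}(p)$ is local and equals $G_{uv}$ on each pair. Hence every analytic measure of dependence between two binary neurons extends to a local objective.

### 3.2 The Position of Stochastic Interaction

We say that $F$ is *of interaction type* if there are a constant $c\in\mathbb R$ and functions $\psi_v$ such that, for all $V$ and $p$,
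$$F^V_p=c\,I^V_p+\sum_{v\in V}\psi_v(p_v).\tag{8}$$

THEOREM 3.3. *For an analytic local objective $F$ on binary neurons, the following are equivalent.*

*(a) $F$ is of interaction type.*

*(b) For each fixed $V$, as $\min_\omega p(\omega)\to0$,*
$$F^V_p-\sum_{v\in V}F^v_p=o\Big(\ln\frac1{\min_\omega p(\omega)}\Big).$$

*(c) The potentials of $F$, or those of $-F$, satisfy $\Phi_p(v;A)\le\Phi_p(v;B)$ for all $p$, all $A\subseteq B$ and all $v\notin B$.*

There is therefore a gap in the possible growth. The difference in (b) is either bounded for every $V$, or it diverges at least logarithmically along some sequence.

If continuity at the boundary is assumed, neither analyticity nor binary states are needed.

THEOREM 3.4. *Let the finite state sets be arbitrary. If $F$ is local and every $F^V$ extends continuously to $\bar{\mathcal P}(\Omega_V)$, then $F$ is of interaction type.*

## 4 Discussion

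### 4.1 More on the IMI Hypothesis

Consider a two-layer network with a fixed input distribution and separately parametrized kernels. Each output potential in (2) depends on one kernel only. The Fisher matrix is block diagonal, and each block depends on one kernel only (Ay, 2002, Lemma 5.1). Hence the natural gradient of every objective (6) splits into local parts. Locality of learning alone leaves infinitely many competitors to IMI.

Theorems 3.3 and 3.4 show what excludes them. Maximizers of interaction have nearly functional input-output relations (Ay, 2002, Corollary 3.4), so it is natural to ask that an objective be continuous at distributions with zeros. Under this requirement, the only freedom is a factor and a preference of each neuron for its own state distribution. Since no symmetry is assumed, this also covers objectives that treat input and output neurons differently, provided they are local on all acyclic graphs.

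### 4.2 Open Problems and Comments

**(i) Larger state sets and weaker regularity:** Formula (6) defines a local objective for arbitrary finite state sets and arbitrary reference rules. We have proved the converse only in the binary analytic case. We do not know whether it holds for ternary neurons, or for objectives that are merely smooth.

**(ii) The size of the pool:** Spare neurons are necessary. On a fixed set $V$ with $|V|\ge3$, let $F^V$ be the product of the conditional mutual informations $I(u;v\,|\,V\setminus uv)$ over all pairs, and put $F^A=0$ for $A\subsetneq V$. This family is continuous up to the boundary and satisfies (3) inside $V$, but it is not of interaction type. How many spare neurons are needed to force (6) on a given set?

## 5 Appendix: Proofs

PROOF OF PROPOSITION 2.1. Let $F$ be local, let $B\subseteq V$, and let $v\notin V$ be independent of $V\setminus B$ given $B$. Apply (2) to a complete acyclic graph on $V$, and then to this graph with $v$ attached to the parents $B$. This gives $F_p^{Vv}-F_p^V=\Phi_p(v;B)$. The case $V=B$ identifies the potential, and (3) follows for $|C|=1$. Adding the elements of $C$ one at a time gives (3) in general. Conversely, (3) yields (2) by telescoping along a topological order. □

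Until the end of the proof of Theorem 3.3, all neurons are binary.

Every objective (6) is local. Indeed, conditional independence gives $\ln p_{ABC}+\ln p_B=\ln p_{AB}+\ln p_{BC}$, and integrating against $q[p]$ gives (3). For the converse, we subtract an expression (7) from $F$ and show that the Taylor series of the remainder vanishes.

Call an objective *reduced* if, for every $V\ne\emptyset$, the function $F^V$, written in the coupling coordinates, does not depend on $\theta_V$.

LEMMA 5.1. *For each analytic objective $F$ there are unique analytic functions $Q_A$, $A\neq\emptyset$, such that*
$$(RF)^V_p:=F^V_p-\sum_{\emptyset\neq A\subseteq V}Q_A(p_A)\theta_A(p)$$
*is reduced. The map $R$ is linear and preserves locality. Moreover, $Q_V$ and $(RF)^V$ depend only on the $F^A$ with $A\subseteq V$.*

PROOF. Use induction on $|V|$. Let $G$ be $F^V$ minus the summands with $A\subsetneq V$. The only possible choice is $Q_V=(G-G|_{\theta_V=0})/\theta_V$, and this function is analytic. The other assertions follow from the construction and the locality of (7). □

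**Diagrams.** A *diagram* is an unordered list $\Gamma=(e_1,\dots,e_r)$, $r\ge1$, of finite subsets of $\mathbb V$, called *terms*. Repetitions are allowed. Put $V(\Gamma)=\bigcup_ke_k$. A term is *full* if it equals $V(\Gamma)$. For an analytic local objective $F$, the *coefficient* of $\Gamma$ is
$$w(\Gamma)=\partial_{t_1}\cdots\partial_{t_r}F^V_{p_t}\big|_{t=0},\qquad p_t\propto\exp\Big(\sum_kt_k\chi_{e_k}\Big).$$
It does not depend on the choice of $V\supseteq V(\Gamma)$, since an independent uniform neuron only adds a constant to $F$. It vanishes if a term is empty. If $F$ is reduced, it also vanishes if a term is full. We extend $w$ linearly to formal sums of diagrams.

The *degree* of a neuron of $V(\Gamma)$ is the number of terms containing it. The neuron is *light* if its degree is two, and *heavy* otherwise. Let $\Gamma^*$ be the multigraph whose nodes are the terms, with one link for each light neuron, joining the two terms that contain it.

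The *level* of $\Gamma$ is the pair $(h,\beta)$, where $h$ is the sum of the degrees of the heavy neurons and $\beta$ is the cycle rank of $\Gamma^*$. Levels are ordered lexicographically. A set of neurons is *essential* if it contains a heavy neuron or all links of a cycle of $\Gamma^*$. Two parallel links count as a cycle.

We use two operations, which are Taylor-coefficient versions of decimation and decoration in Ising models (Fisher, 1959).

*Elimination.* Summing $p_t$ over $\omega_v$ replaces the summands of the exponent that involve $v$ by $\ln\cosh\big(\sum_{e_k\ni v}t_k\chi_{e_k\setminus v}\big)$. Let $\kappa_j$ be the $j$th derivative of $\ln\cosh$ at zero, and define
$$s_v\Gamma=\sum_\pi\Big(\prod_{b\in\pi}\kappa_{|b|}\Big)\,\Gamma/\pi.$$
Here $\pi$ runs over the partitions of the terms containing $v$ into blocks of even size, and $\Gamma/\pi$ replaces each block by the symmetric difference of its terms. For light $v$, this merges two terms with factor $\kappa_2=1$. For $v\notin V(\Gamma)$, it does nothing.

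By the chain rule, any smooth function of the marginal on $V\setminus v$ has the same mixed derivative along $\Gamma$ as along $s_v\Gamma$. We may therefore iterate. If $s_U$ eliminates the neurons of $U$ in any order, then $w(s_U\Gamma)$ is the mixed derivative of $F^{V\setminus U}_{p_t}$.

Suppose that $U,U'$ are disjoint and no term meets both. Under $p_t$ they are conditionally independent given the other neurons, so (3) gives
$$w(\Gamma)=w(s_U\Gamma)+w(s_{U'}\Gamma)-w(s_{UU'}\Gamma).\tag{9}$$

*Splitting.* Given a term $e=e'\uplus e''$ with nonempty parts and a neuron $y\notin V(\Gamma)$, replace $e$ by $e'y$ and $e''y$. This is undone by $s_y$. It preserves the heavy neurons and the level, because the new link has no parallel link and its contraction restores $\Gamma^*$.

LEMMA 5.2. *Let $v\in V(\Gamma)$, and let $\Gamma_0$ occur in $s_v\Gamma$. Then every heavy neuron of $\Gamma_0$ is heavy in $\Gamma$, and one of the following holds.*

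*(a) $\Gamma_0$ has lower level than $\Gamma$.*

*(b) The neuron $v$ is light, $\Gamma_0=s_v\Gamma$ has the same level as $\Gamma$, and $U\setminus v$ is essential in $\Gamma_0$ whenever $U$ is essential in $\Gamma$.*

*In particular, eliminating an essential set produces only diagrams of lower level.*

PROOF. Merging terms can only reduce degrees, and only by even amounts. Thus light neurons stay light or disappear, and $h$ drops if $v$ is heavy or some heavy degree changes. Otherwise $\Gamma_0^*$ arises by contracting the link $v$ and deleting the links parallel to it. If there are such links, $\beta$ drops. If there are none, $\beta$ is unchanged and the image of every cycle contains a cycle. The last assertion follows because the empty set is not essential. □

Two kinds of diagrams play a special role. A *triangle* is a diagram $(ab,bc,ca)$. A *tripod of order $k\ge0$ at $v$* is a diagram
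$$(y_1y_2y_3,\ vy_1,\ vy_2,\ vy_3,\ v,\dots,v)$$
with $k$ singleton terms. In both cases the named neurons are distinct.

LEMMA 5.3. *Let $F$ be analytic, local and reduced, and let $S\subseteq\mathbb V$. Suppose that $w$ vanishes on one triangle and, for each $v\in S$ and $k\geq0$, on one tripod of order $k$ at $v$. Then $w$ vanishes on every diagram whose heavy neurons lie in $S$.*

PROOF. We consider only diagrams whose heavy neurons lie in $S$. This class is closed under both operations. Assume that $w(\Gamma)\neq0$, with $\Gamma$ of minimal level $\lambda$ and, subject to this, with a minimal number $n$ of neurons. Put $V=V(\Gamma)$. No term of $\Gamma$ is empty or full.

*Step 1: Any two neurons of $\Gamma$ share a term.* More generally, consider a diagram of level at most $\lambda$ with at most $n$ neurons, two of which share no term. Its coefficient vanishes by (9) and minimality.

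*Step 2: $\Gamma$ has no two disjoint essential sets.* Otherwise there is a partition $V=U\uplus U'$ into essential sets. Call a term *crossing* if it meets both. For a diagram $\Delta$ with $V(\Delta)\subseteq V$, a crossing term $e$, and $y\notin V$, let $\Delta^{e,y}$ result from splitting $e$ into $(e\cap U)y$ and $(e\cap U')y$. Put
$$\delta(\Delta,e,y)=w(\Delta^{e,y})-w(\Delta).$$

Suppose that $\Delta$ has level $\lambda$ and that $U,U'$ are essential in it. Split all its crossing terms, using distinct neurons $y_e\notin V$, and call the result $\Delta'$. The sets $U,U'$ remain essential, and no term of $\Delta'$ meets both. Thus $w(\Delta')=0$ by (9) and Lemma 5.2. Also, no term contains two of the $y_e$. Applying (9) repeatedly, to one $y_e$ and the set of the remaining ones, gives
$$0=w(\Delta')=w(\Delta)+\sum_{e\text{ crossing}}\delta(\Delta,e,y_e).\tag{10}$$

Next, apply (9) to the sets $y$ and $V\setminus e$ in $\Delta^{e,y}$. Eliminating neurons outside $e$ leaves $e$ and its two halves untouched. With $\delta$ extended linearly, we obtain
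$$\delta(\Delta,e,y)=\delta(s_{V\setminus e}\Delta,e,y).\tag{11}$$
If $|e|\le n-2$, the right side involves only diagrams with fewer than $n$ neurons, so it vanishes.

It remains to consider a crossing term $e=V\setminus u$ of $\Gamma$. If $s_u$ lowers the level, then $\delta(\Gamma,e,y)=0$ by (11). Otherwise Lemma 5.2(b) shows that (10) applies to $\Gamma_0=s_u\Gamma$. This diagram has neuron set $e$, so $w(\Gamma_0)=0$. It contains $m\ge1$ copies of $e$, and its other terms have at most $n-2$ elements. Hence
$$\sum_{j=1}^m\delta(\Gamma_0,e,y_j)=0\qquad\text{for all distinct }y_1,\dots,y_m\notin V.$$
Exchanging one $y_j$ shows that $\delta(\Gamma_0,e,y)$ does not depend on $y$. It is therefore zero, and (11) again gives $\delta(\Gamma,e,y)=0$.

Since $\Gamma$ has no full term, (10) now yields $w(\Gamma)=0$, a contradiction.

*Step 3: The remaining shapes.* By Step 1, any two links of $\Gamma^*$ meet. Thus either all links have a common node, or they form a triangle with possibly multiple links. By Step 2, there is at most one heavy neuron.

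If there is no heavy neuron, a common node would be a full term. So the links form a triangle. By Step 2, its multiplicities are $(1,1,1)$ or $(2,1,1)$.

If there is a heavy neuron $v$, then $\Gamma^*$ has no cycle, by Step 2. The set $Y=y_1\cdots y_s$ of light neurons is nonempty, and it lies in one term. This term is not full, so it equals $Y$. By Step 1 and the absence of parallel links, the other term containing $y_i$ is $vy_i$. Hence
$$\Gamma=(Y,\ vy_1,\dots,vy_s,\ v,\dots,v),\tag{12}$$
where $s\ge2$ because no term is full.

*Step 4: $\Gamma$ is not a triangle.* For four neurons $a,b,c,d$, let $\tau_a$ be the coefficient of the triangle omitting $a$, and so on. Apply (9) to each pair of opposite neurons in $(ab,bc,cd,da)$. The doubly eliminated diagrams have full terms, so
$$\tau_a+\tau_c=\tau_b+\tau_d.$$
This holds for all three pairings, which forces the four numbers to be equal. Thus all triangles have the same coefficient, and it is zero by hypothesis.

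*Step 5: The cases $(2,1,1)$ and $s=2$.* Both have the form
$$\Gamma(a,c)=(Ua,\ Uc,\ ac,\ U,\dots,U)$$
with $U$ essential and possibly no copies of $U$. Keep $U$ and the number of its copies fixed, and put $g(a,c)=w(\Gamma(a,c))$. This function is symmetric.

Split $ac$ into $az$ and $zc$. By (9) for the sets $U$ and $z$, the new diagram has coefficient $g(a,c)$. By (9) for $a$ and $c$,
$$g(a,c)=g(z,c)+g(a,z)\qquad\text{for all distinct }a,c,z\notin U.$$
Adding the same equation with $c$ and $z$ interchanged gives $g(z,c)=0$. Hence $g=0$.

*Step 6: The case $s\ge3$.* Split $Y$ in (12) into $Y'z$ and $Y''z$, obtaining $\Gamma'$. Equation (9) for $v$ and $z$ gives $w(\Gamma')=w(\Gamma)$. For $y'\in Y'$ and $y''\in Y''$, it then gives
$$w(\Gamma)=w(s_{y'}\Gamma')+w(s_{y''}\Gamma'),$$
since the doubly eliminated diagram has $n-1$ neurons.

If $|Y'|\ge2$, a neuron of $Y'\setminus y'$ shares no term with $y''$ in $s_{y'}\Gamma'$. The first summand then vanishes by Step 1. Likewise, the second vanishes if $|Y''|\ge2$. For $s\ge4$ we can arrange both, so $w(\Gamma)=0$.

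For $s=3$, take $|Y'|=1$. Then $s_{y'}\Gamma'$ is the tripod $\Gamma$ with $y'$ renamed $z$. Such renamings connect all tripods of a given order at $v$. They therefore have the same coefficient, which is zero by hypothesis.

Every case contradicts $w(\Gamma)\neq0$. □

For each $v$, fix three other neurons $y_1,y_2,y_3$. For an analytic local objective $F$, define
$$\mathcal T_vF(\sigma)=\partial_{t_0}\partial_{t_1}\partial_{t_2}\partial_{t_3}(RF)^{vy_1y_2y_3}_{p_{\sigma,t}}\Big|_{t=0},$$
where
$$p_{\sigma,t}\propto\exp\Big(\sigma\chi_v+t_0\chi_{y_1y_2y_3}+\sum_{i=1}^3t_i\chi_{vy_i}\Big).$$
This function is analytic on all of $\mathbb R$. Its $k$th derivative at zero is the coefficient of $RF$ on a tripod of order $k$ at $v$.

We write a single-neuron function $\phi_v$ in the coordinate $\tau=\theta_v(p_v)$. We regard it as a local objective that is zero on sets not containing $v$. The function $\theta_\emptyset$ is also a local objective, by (7).

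LEMMA 5.4.

*(a) The coefficient of $R\theta_\emptyset$ on a triangle is $1/2$.*

*(b) If $\phi_v(\tau)=\phi_v(0)+\tau g(\tau)$ with $g$ analytic, then $\mathcal T_v\phi_v=-2g$.*

*(c) For analytic $\phi_v$, the coefficients of $R\phi_v$ vanish on all triangles and on all tripods at neurons other than $v$.*

PROOF. Write $T_i=\tanh t_i$, and let $Q_A$ denote the functions of Lemma 5.1.

(a) On the family $p_t$ of a triangle $(e_1,e_2,e_3)$,
$$\theta_\emptyset=-\sum_i\ln\cosh t_i-\ln(1+T_1T_2T_3),$$
which has mixed derivative $-1$. The marginal on $e_1$ has zero singleton couplings and pair coupling $\vartheta=t_1+\operatorname{artanh}(T_2T_3)$. At this marginal,
$$Q_{e_1}=-\frac{\ln\cosh\vartheta}{\vartheta}=-\frac\vartheta2+O(\vartheta^3).$$
Each of the three summands $-t_iQ_{e_i}$ therefore contributes $1/2$.

(b) We have $Q_A=0$ for $v\notin A$, and $Q_v=g$. On a pair $vy$,
$$\tau-\theta_v=\operatorname{artanh}(\tanh\theta_y\tanh\theta_{vy}),\qquad Q_{vy}=g(\tau)\,\frac{\tau-\theta_v}{\theta_{vy}}.$$
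Thus $Q_{vy}=g(\theta_v)\tanh\theta_y$ at independence.

On $p_{\sigma,t}$ we have $\tau=\sigma+\operatorname{artanh}(T_0T_1T_2T_3)$ and
$$R\phi_v=\phi_v(0)+g(\tau)(\tau-\sigma)-\sum_{i=1}^3t_iQ_{vy_i}.$$
At $t_1=0$, the marginal on $vy_1$ is proportional to $e^{\sigma\chi_v}(1+T_0T_2T_3\chi_{y_1})$. There $Q_{vy_1}=g(\sigma)T_0T_2T_3$, and similarly for $i=2,3$. The mixed derivative is $g(\sigma)-3g(\sigma)$.

(c) The objective $R\phi_v$ vanishes on sets not containing $v$. Apply Lemma 5.3 with $S=\mathbb V\setminus v$, choosing a triangle and tripods that avoid $v$. □

PROOF OF THEOREM 3.1. Let $F$ be analytic and local. By Lemma 5.4(a), after subtracting a multiple of $\theta_\emptyset$ we may assume that $RF$ has coefficient zero on one triangle. Let $a_v$ be the value of $F^v$ at the uniform distribution, and put
$$\phi_v(\tau)=a_v-\tfrac12\tau\,\mathcal T_vF(\tau),\qquad G=R\Big(F-\sum_v\phi_v\Big).$$
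The sum is finite on each $V$.

By Lemma 5.4(b) and (c), $G$ satisfies the hypotheses of Lemma 5.3 with $S=\mathbb V$. Hence all derivatives of $G^V$ of positive order vanish at the uniform distribution. Its value there is zero by (3). Analyticity gives $G=0$, which proves (7).

For uniqueness, suppose that (7) is identically zero. Applying $R$ gives
$$Q_\emptyset R\theta_\emptyset+\sum_vR\phi_v=0.$$
By Lemma 5.4, a triangle shows that $Q_\emptyset=0$, and the tripods show that each $\phi_v$ is constant. Evaluation at the uniform distribution of a single neuron gives $\phi_v=0$. The uniqueness in Lemma 5.1 then gives $Q_A=0$ for all $A$. □

PROOF OF THEOREM 3.3. Statement (a) implies (b) because $I^V$ is bounded, and it implies (c) because conditional mutual information is nonnegative. For the converse implications, let $q$ be the reference rule of $F$. It suffices to show that $q[r]=Q_\emptyset\,r$ for every $W$ and every $r\in\mathcal P(\Omega_W)$.

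*Step 1: Curves to the boundary.* Take three neurons $1,2,3$ outside $W$, and put $V=W\cup\{1,2,3\}$. For $\rho=(\rho_{12},\rho_{13},\rho_{23})$ with $\rho_{ij}\in(-1,1)^{\Omega_W}$, define
$$p^\rho(\omega',x)=\tfrac18\,r(\omega')\Big(1+\sum_{i<j}\rho_{ij}(\omega')x_ix_j\Big).$$
Fix $\omega\in\Omega_W$ and $\xi\in\{\pm1\}^3$, and put $z=(\omega,\xi)$ and $z'=(\omega,-\xi)$. Let $O_\xi$ be the set of $\rho$ for which $p^\rho$ vanishes at $z,z'$ and is positive elsewhere. It is relatively open in the hyperplane
$$1+\sum_{i<j}\xi_i\xi_j\rho_{ij}(\omega)=0.\tag{13}$$
It is nonempty: take $\rho_{ij}(\omega)=-\xi_i\xi_j/3$ and all other entries zero.

For $\rho\in O_\xi$, let $p_\varepsilon\propto p^\rho+\varepsilon(1_z+\alpha1_{z'})$. Since $\chi_V(z)=-\chi_V(z')$, we can choose $\alpha>0$ such that $\theta_V(p_\varepsilon)=0$ for all $\varepsilon>0$. The points $z,z'$ differ in three coordinates, so all proper marginals of $p^\rho$ are strictly positive. Furthermore,
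$$\theta_A(p_\varepsilon)=2^{-|V|}\big(\chi_A(z)+\chi_A(z')\big)\ln\varepsilon+O(1).$$
Formula (7) therefore gives
$$F^V_{p_\varepsilon}=(\Lambda+o(1))\ln\varepsilon,\tag{14}$$
where
$$\Lambda=2^{-|V|}\sum_{A\subsetneq V}Q_A(p^\rho_A)\big(\chi_A(z)+\chi_A(z')\big)=\lim_{\varepsilon\to0}q[p_\varepsilon](\{z,z'\}).$$
In particular, every analytic local objective is $O(|\ln\varepsilon|)$ on these curves.

*Step 2: Each of (b) and (c) implies $\Lambda=0$.* For (b), this is immediate from (14).

Assume (c). By telescoping, the function $F^{ABC}+F^B-F^{AB}-F^{BC}$ does not change sign. It vanishes wherever $A$ and $C$ are conditionally independent given $B$, so its derivative vanishes at each such $p$.

Put $\ell^A_p=q[p_A]/p_A-Q_\emptyset$. This is a function on $\Omega_A$ with mean zero under $p$. By (6), the derivative in a direction $pf$ with $\mathbb E_pf=0$ equals
$$\mathbb E_p\big[f\,(\ell_p^{ABC}+\ell_p^B-\ell_p^{AB}-\ell_p^{BC})\big].$$
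The derivative of $q$ does not contribute, because it multiplies $\ln\frac{p_{ABC}\,p_B}{p_{AB}\,p_{BC}}=0$. Hence the expression in parentheses vanishes pointwise.

It follows that, for any fixed configuration $\zeta$ of the whole pool, $p\mapsto\ell^V_p(\zeta_V)$ is itself an analytic local objective. By Step 1,
$$q[p_\varepsilon](z)=p_\varepsilon(z)\,O(|\ln\varepsilon|)\to0,$$
and likewise for $z'$. Thus $\Lambda=0$.

*Step 3: The reference rule.* Put $\gamma=q[r](\omega)$ and
$$g_{ij}(\rho_{ij})=\sum_{x_i,x_j}x_ix_j\;q\big[\tfrac14r(1+\rho_{ij}\chi_{ij})\big](\omega,x_i,x_j).$$
Each $g_{ij}$ is analytic on $(-1,1)^{\Omega_W}$ and does not depend on $\xi$. The indicator of $x=\pm\xi$ is $\frac14(1+\sum_{i<j}\xi_i\xi_jx_ix_j)$. Therefore $\Lambda=0$ means
$$\gamma+\sum_{i<j}\xi_i\xi_j\,g_{ij}(\rho_{ij})=0\qquad\text{on }O_\xi.\tag{15}$$

On $O_\xi$, the gradient of the left side is normal to (13). So $\nabla g_{ij}(\rho_{ij})=\mu(\rho)1_\omega$, with the same scalar $\mu(\rho)$ for all three pairs. This scalar is a function of $\rho_{12}$ alone and also of $\rho_{13}$ alone. Any two of the $\rho_{ij}$ can be varied independently near a point of $O_\xi$, so $\mu$ is locally constant. By analyticity,
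$$g_{ij}(\rho_{ij})=\mu\,\rho_{ij}(\omega)+b_{ij}$$
on the whole cube, with constants $b_{ij}$. Now (13) and (15) give $\gamma-\mu+\sum_{i<j}\xi_i\xi_jb_{ij}=0$ for every $\xi$. Hence $b_{ij}=0$ and $\mu=\gamma$.

Summing the resulting formula for $g_{12}$ over $\omega$ gives
$$Q_{12}\big(\tfrac14(1+\bar\rho\,\chi_{12})\big)=\sum_\omega q[r](\omega)\rho_{12}(\omega),\qquad\bar\rho=\sum_\omega r(\omega)\rho_{12}(\omega).$$
The linear form on the right thus depends on $\rho_{12}$ only through $\bar\rho$. So $q[r]$ is a multiple of $r$, and its total mass is $Q_\emptyset$. Formula (6) becomes (8) with $c=Q_\emptyset$. □

PROOF OF THEOREM 3.4. A distribution on $\Omega_{ABC}$ under which $A$ and $C$ are conditionally independent given $B$ is a limit of strictly positive ones with the same property. Hence (3) holds on the closed simplices.

For a family $X=(X_v)_{v\in V}$ of $\Omega_v$-valued random variables on the unit interval, write $F(X)$ for the value of $F^V$ at its law. Let $Z$ be an $\Omega_v$-valued variable, placed at neuron $v$. Choose a family $X$ on other neurons that determines $Z$, and put
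$$\eta_v(Z)=F(X,Z)-F(X).$$
This does not depend on $X$. If $X,X'$ occupy disjoint sets of neurons, then by (3) both differences equal $F(X,X',Z)-F(X,X')$. Any two families can be compared with a third one that is disjoint from both. Taking for $X$ a fixed binary encoding of $Z$ shows that $\eta_v$ is a continuous function of the law of $Z$.

The objective $h(X)=\sum_v\eta_v(X_v)-F(X)$ is continuous and satisfies (3). It does not change when we adjoin a variable determined by $X$. By the same comparison, it depends only on the finite partition generated by $X$. Partitions with the same cell probabilities have encodings with the same law. Thus $h$ is a continuous symmetric function of the cell probabilities, unaffected by null cells.

Now divide a cell $E$ of mass $t$ in the proportions $\lambda$ and $1-\lambda$. The indicator of the first part is conditionally independent of the old partition given $1_E$. By (3), $h$ increases by
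$$d_\lambda(t)=h\big(\lambda t,(1-\lambda)t,1-t\big)-h(t,1-t),$$
whatever the other cells are.

Dividing all cells in these proportions amounts to adjoining an independent bit. Therefore $\sum_id_\lambda(t_i)=h(\lambda,1-\lambda)$ for every probability vector $(t_i)$. Comparing $(s,t,1-s-t)$ with $(s+t,1-s-t)$ shows that $d_\lambda$ is additive. By continuity, $d_\lambda(t)=t\,h(\lambda,1-\lambda)$. We have obtained
$$h\big(\lambda t_1,(1-\lambda)t_1,t_2,\dots,t_m\big)=h(t_1,\dots,t_m)+t_1h(\lambda,1-\lambda).$$

Faddeev's theorem (1956) states that a continuous symmetric function of finite probability vectors satisfying this recursion is a constant multiple $cH$ of the entropy. Hence $F^V_p=\sum_v\eta_v(p_v)-cH_p(V)$, which is (8). □
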